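# Sharp Moment Conditions for Model Selection with the Fast and Robust Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model selection with the fast and robust bootstrap is known to be consistent when the covariates have four moments and the bootstrap samples have size $m=o(n)$. We determine how far the moment condition can be weakened. We consider i.i.d. covariate vectors of fixed dimension, symmetric strictly unimodal errors, and MM-estimators that globally minimize the biweight loss. Two moments suffice for every $m\to\infty$ with $m=o(n)$, and no lower moment suffices for any such $m$. With $\kappa<2$ moments, the selected model is guaranteed to contain all relevant covariates asymptotically if and only if $m$ is at least of order $n^{2/\kappa-1}$. Below either threshold there is a covariate distribution for which the probability of failure tends to one along a subsequence, although every observation follows the model. The failures are caused by the linear correction of the bootstrap. A scalar correction removes the second threshold.

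*Key words:* Model selection, bootstrap, MM-estimators, good leverage points, heavy tails.

*MSC:* 62J05, 62F35, 62F40

## 1 Introduction

Bootstrap selection criteria estimate the prediction error of each candidate model by refitting it to resamples. Shao (1996) showed that, for least squares, resamples of size $m=o(n)$ make the choice consistent. Müller and Welsh (2005) combined this idea with robust estimators and a bounded loss. Salibian-Barrera and Van Aelst (2008) made the method affordable by means of the fast and robust bootstrap (FRB) of Salibian-Barrera and Zamar (2002). The FRB replaces each refit by one weighted least squares step, multiplied by a correction matrix computed from the whole sample.

The consistency theorems for these robust criteria restrict the tails of the covariates. Müller and Welsh (2005) and Salibian-Barrera and Van Aelst (2008) assume four moments, and Müller and Welsh (2009) assume bounded covariates. Recently, Huang, Muller and Tarr (2026) proved consistency of a fixed-weight criterion, again under fourth moment conditions. They omit the correction matrix, which had little effect on selection in their simulations.

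One might expect that no moment condition is needed. The loss is bounded, and a remote observation that follows the model only adds information. Moreover, taking $m=o(n)$ is the usual remedy for infinite variance (Athreya, 1987; Davis and Wu, 1997).

In this paper we show that the FRB criteria do need moments, and we find how many. We work in fixed dimension, with symmetric strictly unimodal errors and global minimizers of the biweight loss. Suppose that the covariate vectors are i.i.d. with a finite moment of order $\kappa$. Table 1 lists the bootstrap sample sizes for which each guarantee holds for all such distributions.

**Table 1.** Sequences $m\to\infty$, $m=o(n)$, that give each asymptotic guarantee.

| Moments | True model selected | No relevant covariate lost |
|---|---|---|
| $\kappa\ge2$ | all | all |
| $1<\kappa<2$ | none | exactly those with $\liminf m/n^{2/\kappa-1}>0$ |
| $\kappa\le1$ | none | none |

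The failures involve neither outliers nor a nearly singular Hessian. We prove, without moment or leverage conditions, that the eigenvalues of the correction matrix of a correct model are bounded in probability. Its entries need not be. The matrix reflects remote points that a small bootstrap sample rarely contains, and it can magnify a small resampling error without bound. This already happens in simple regression with a sufficiently heavy-tailed Pareto covariate.

Section 2 fixes the setting. Section 3 studies the FRB on general designs, and Section 4 gives the selection results. Section 5 presents the counterexamples and Section 6 concludes. All proofs are in the Appendix.

## 2 Definitions

Let $y_i=x_i'\beta+\epsilon_i$, $i=1,\dots,n$, where $x_i\in\mathbb R^p$ has first coordinate 1, and $p$ and $\beta$ are fixed. A model is a set $\alpha\subset\{1,\dots,p\}$ containing 1. It has size $p_\alpha$ and covariates $x_{\alpha i}$, and its coefficient vectors are padded with zeros when needed. The true model is $\alpha_0=\{1\}\cup\{j:\beta_j\ne0\}$, and $\alpha$ is *correct* if $\alpha\supset\alpha_0$. All models are candidates.

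We use Tukey's biweight loss with any fixed $c>0$:
$$\rho(t)=1-(1-t^2/c^2)_+^3,\qquad \psi=\rho',\qquad w(t)=\psi(t)/t .$$
Let $\hat\sigma$ be the S-scale of the full model. This is the smallest value, over $b$, of the solution $s$ of $n^{-1}\sum\rho_0((y_i-x_i'b)/s)=b_0$, where $\rho_0$ is another biweight loss and $0<b_0<1$. Put
$$L_n(b)=\frac1n\sum_{i=1}^n\rho\Big(\frac{y_i-x_i'b}{\hat\sigma}\Big).$$
As MM-estimator $\hat\beta_\alpha$ (Yohai, 1987) we take a global minimizer of $L_n$ within model $\alpha$.

With $e_i=(y_i-x_{\alpha i}'\hat\beta_\alpha)/\hat\sigma$, define
$$H_\alpha=\sum\rho''(e_i)x_{\alpha i}x_{\alpha i}',\qquad W_\alpha=\sum w(e_i)x_{\alpha i}x_{\alpha i}',\qquad K_\alpha=H_\alpha^{-1}W_\alpha .$$
Draw $m$ rows with replacement, and let $N_i$ be the number of times row $i$ is drawn. Put
$$W^*_\alpha=\sum N_iw(e_i)x_{\alpha i}x_{\alpha i}',\qquad V_\alpha^*=\sum N_i\psi(e_i)x_{\alpha i},\qquad d_\alpha=\hat\sigma(W^*_\alpha)^{-1}V^*_\alpha .$$
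The FRB replicate is $\hat\beta^{R*}_\alpha=\hat\beta_\alpha+K_\alpha d_\alpha$. For definiteness, set $K_\alpha=I$ or $d_\alpha=0$ when the corresponding inverse does not exist.

Apart from the common factor $\hat\sigma^2$, the criteria of Salibian-Barrera and Van Aelst (2008) are
$$M^{\rm pe}(\alpha)=E_*L_n(\hat\beta^{R*}_\alpha),\qquad M^{\rm ppe}(\alpha)=L_n(\hat\beta_\alpha)+\frac{\delta(n)p_\alpha}{n}+M^{\rm pe}(\alpha),$$
where $E_*$ is the exact expectation over the resample. We write $\hat\alpha$ for a minimizer. Every statement about $\hat\alpha$ applies to both criteria.

The following two assumptions are in force throughout.

**(E)** The errors are i.i.d. and independent of the design. Their density $f$ is continuous, even, and strictly decreasing on $[0,\infty)$. The unit of $y$ is chosen so that $E\rho_0(\epsilon)=b_0$.

**(M)** The sequences $m=m_n$ and $\delta(n)$ are nonrandom, with $m\to\infty$, $m=o(n)$ and $0\le\delta(n)=o(n/m)$.

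The constants $\bar\rho=E\rho(\epsilon)$, $\lambda=E\rho''(\epsilon)$, $\omega=Ew(\epsilon)$, $\nu=E\psi^2(\epsilon)$ and $\tau=\nu/\lambda$ are positive under (E). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. A distribution $G$ is *nondegenerate* if no proper linear subspace has $G$-probability one.

## 3 Fast and robust bootstrap

In this section the rows $x_i$ are nonrandom and may depend on $n$. Let $\Gamma_\alpha=\sum x_{\alpha i}x_{\alpha i}'$, and let $h_n$ be the largest leverage in the full model. We use the following conditions.

**(D1)** The empirical distribution of the rows converges weakly to a nondegenerate $G$.

**(D2)** After deleting $o(n/m)$ rows, called *remote*, the values $|x_i|^2$ are uniformly integrable under the empirical distributions.

**(D3)** $h_n\to0$.

The first theorem uses only (D1), which holds almost surely for i.i.d. rows from any nondegenerate distribution. Orders in probability refer jointly to the errors and the resample.

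**Theorem 1** *Assume (D1) and let $\alpha$ be correct. Then*

*(a) $H_\alpha$ is positive definite with probability tending to one, and the eigenvalues of $K_\alpha$ are $O_p(1)$;*

*(b) $d_\alpha=O_p(m^{-1/2})$;*

*(c) $|\hat\beta^{R*}_\alpha-\hat\beta_\alpha|^2=O_p\big((nm)^{-1}\sum_i|x_i|^2\big)$.*

Thus the uncorrected step has the usual order however heavy the tails are. The extra factor $n^{-1}\sum|x_i|^2$ in (c) comes from the correction. The example in Section 5.1 attains it up to an arbitrarily slowly diverging factor.

Correct models are compared through the penalty implicit in the bootstrap term,
$$\Pi_n(\alpha)=m\{M^{\rm pe}(\alpha)-L_n(\hat\beta_\alpha)\}.$$
Its behavior is governed by the design index
$$D_n(\alpha)=\sum_{i=1}^n|x_{\alpha i}|^2\,|\Gamma_\alpha^{-1}x_{\alpha i}|^2 .$$

**Theorem 2** *Assume (D1)–(D3), let $\alpha$ be correct, and put $\Sigma=\int x_\alpha x_\alpha'\,dG$. All eigenvalues of $K_\alpha$ converge in probability to $\omega/\lambda$. For each fixed $R$, on the event $\|K_\alpha\|\le R$,*
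$$\Pi_n(\alpha)=\frac\tau2\Big\{p_\alpha+\Big\|\Sigma^{1/2}\Big(\frac\lambda\omega K_\alpha-I\Big)\Sigma^{-1/2}\Big\|^2\Big\}+o_p(1).\tag{1}$$
*Moreover, $\Pi_n(\alpha)\to\tau p_\alpha/2$ in probability if and only if $D_n(\alpha)\to0$.*

The first term in (1) is the dimension penalty that gives consistency. The second is spurious, and it can be larger for a smaller model.

## 4 Consistency

We now state the main result.

**Theorem 3** *Assume (E) and (M), and fix $\kappa>0$. Let the rows be i.i.d. from $G\in\mathcal G_\kappa$, the class of nondegenerate distributions with $\int|x|^\kappa dG<\infty$.*

*(a) If $\kappa\ge2$, then $P(\hat\alpha=\alpha_0)\to1$ for all $p$, $\beta$ and $G\in\mathcal G_\kappa$. If $\kappa<2$, there are $\beta$ and $G\in\mathcal G_\kappa$, with $p=4$, such that*
$$\limsup_{n\to\infty}P(\hat\alpha\supsetneq\alpha_0)=1 .$$

*(b) If $\liminf m/n^{2/\kappa-1}>0$, then $P(\hat\alpha\supset\alpha_0)\to1$ for all $p$, $\beta$ and $G\in\mathcal G_\kappa$. Otherwise there are $\beta$ and $G\in\mathcal G_\kappa$, with $p=3$, such that*
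$$\limsup_{n\to\infty}P(\hat\alpha\not\supset\alpha_0)=1 .$$

**Remark 1** The distributions in the negative statements depend on the sequence $(m_n)$, but they do not change with $n$. Part (b) is a lower bound on the bootstrap sample size. For example, when $\kappa=4/3$ the choice $m\asymp\sqrt n$ protects the relevant covariates, while no choice $m=o(\sqrt n)$ does.

The next theorem shows that these limits are due to the correction matrix.

**Theorem 4** *Assume (D1).*

*(a) Replace $K_\alpha$ by $I$, or by the scalar $\sum w(e_i)/\sum\rho''(e_i)$. Then $P(\hat\alpha\supset\alpha_0)\to1$. If (D2) also holds, then $P(\hat\alpha=\alpha_0)\to1$.*

*(b) If $\delta(n)\to\infty$, minimizing $L_n(\hat\beta_\alpha)+\delta(n)p_\alpha/n$ selects $\alpha_0$ with probability tending to one.*

In particular, when $\delta(n)\to\infty$, the first two terms of $M^{\rm ppe}$ form a consistent criterion for every nondegenerate covariate distribution. Adding the FRB term can destroy this property.

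## 5 Examples

### 5.1 Example – Two clusters of good leverage points

Let $p=4$ and $\beta=(\beta_1,\beta_2,\beta_3,0)'$ with $\beta_2\beta_3\ne0$. Take sequences $k\to\infty$ with $k=o(n/m)$, and $\ell$ with $\ell/\sqrt n\to\infty$. The design has $k_\pm=(1/2+o(1))k$ remote rows at each of the two points
$$x_\pm=\big(1,\ \ell,\ \pm\sqrt{n/k},\ \pm\ell\big)' .\tag{2}$$
The other rows have uniformly integrable squared norms, and their empirical distribution converges to a nondegenerate $G$.

Let $G_0$ be the law of $(1,Z_2,Z_3,Z_4)'$ for independent standard normal $Z_j$. Put $\rho_1=E\rho(\epsilon+\beta_2Z_2+\beta_3Z_3)$.

**Proposition 1** *This design satisfies (D1)–(D3).*

*(a) The full model is selected with probability tending to one.*

*(b) Suppose that the fourth covariate is removed, $\ell/\sqrt{nm}\to\infty$, and $2\rho_1<1+\bar\rho$. There is $\theta_0>0$, depending only on $\beta$, $f$ and $c$, such that $P(\hat\alpha\not\supset\alpha_0)\to1$ whenever $G$ is within total variation distance $\theta_0$ of $G_0$.*

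The inequality $2\rho_1<1+\bar\rho$ always holds for small slopes. It also allows strong signals. Take normal errors and the usual constants, namely $c=4.685$ for $\rho$, $1.548$ for $\rho_0$, and $b_0=1/2$. Then $\beta_2=\beta_3=2$ gives $\rho_1=E\rho(3\epsilon)<E\rho_0(\epsilon)=1/2$. Under $G_0$ these two covariates explain $8/9$ of the variance of $y$.

Informally, the mechanism is as follows. A typical resample misses the remote rows. Its error in the second coefficient has order $m^{-1/2}$, which moves the fit at both clusters by about $\ell/\sqrt m$. The correction multiplies these two movements by factors that differ by about $k^{-1/2}$. In the true model the difference must be absorbed by the third coefficient, which therefore moves by about $\ell/\sqrt{nm}$. In the full model the fourth covariate absorbs it at negligible cost.

By Theorem 4(a), the scalar correction is consistent on these designs.

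### 5.2 Example – One Pareto covariate

Failure does not require a specially arranged design.

**Proposition 2** *Let $x_i=(1,u_i)'$, where the $u_i$ are i.i.d. with $P(u_i>t)=t^{-\gamma}$ for $t\ge1$, and $0<\gamma<1$. Let $\beta_2\ne0$ and $m=o(n^{1-\gamma})$. Then $M^{\rm pe}(\alpha_0)$ converges in probability to 1, its largest possible value. If the fixed slope $|\beta_2|$ is small enough, the intercept-only model is selected with probability tending to one.*

## 6 Conclusions

In the setting considered here, the fourth moment condition for FRB model selection can be lowered to a second moment and no further. With $\kappa<2$ moments, a bootstrap sample size of order at least $n^{2/\kappa-1}$ is necessary and sufficient to guarantee that the relevant covariates are retained. A scalar correction gives that guarantee without moments. This supports the choice of Huang *et al.* (2026) to omit the matrix when the aim is selection.

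We have not treated local minimizers, stratified resampling or growing dimension. We also leave open whether the scalar version selects exactly the true model for every covariate distribution with infinite variance.

## 7 Appendix

The symbols $C,c_0,c_1,\dots$ denote positive constants. When a correct model is fixed, we drop the subscript $\alpha$, write $p$ for $p_\alpha$, and put $\Delta=\hat\beta-\beta$. Random designs are handled by conditioning. All arguments apply equally along subsequences of $n$.

We use two standard maximal inequalities (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

**(T1)** Let $Y_i(t)$, $t\in[-1,1]^q$, be independent processes with $\sum\|Y_i(0)\|_\infty^2\le A^2$ and $\sum\|Y_i(t)-Y_i(t')\|_\infty^2\le A^2|t-t'|^2$. Then $E\sup_t|\sum\{Y_i(t)-EY_i(t)\}|\le C_qA$.

**(T2)** If $\phi$ is continuous and of bounded variation, then for any set $T$ of rows,
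$$E\sup_{u,\,s>0}\Big|\sum_{i\in T}\Big\{\phi\Big(\frac{\epsilon_i-x_i'u}{s}\Big)-E\phi\Big(\frac{\epsilon_i-x_i'u}{s}\Big)\Big\}\Big|\le C_{p,\phi}|T|^{1/2}.$$

The first is Hoeffding's inequality with chaining. The second is the Vapnik–Chervonenkis bound for half-spaces, integrated against $d\phi$.

Let $g_s(t)=E\rho((\epsilon-t)/s)-E\rho(\epsilon/s)$. This function is even, and (E) gives
$$g_s'(t)=\frac1s\int_0^\infty\psi(z/s)\{f(z-t)-f(z+t)\}\,dz>0\quad(t>0),\qquad g_s''(0)=-\frac1s\int\psi(z/s)\,df(z)>0 .$$
By compactness, $g_s(t)\ge2c_0\min(t^2,1)$ for $1/2\le s\le2$. The same monotonicity holds for $\rho_0$, and $E\rho_0(\epsilon/s)$ is strictly decreasing in $s$. With (T2), this gives $\hat\sigma\to1$ in probability for every sequence of designs.

Put $Q(u)=\sum\min\{(x_i'u)^2,1\}$. Part (a) of the next lemma is a variant of the structural theorem of Clarkson, Wang and Woodruff (2019), proved here with the classical device of maximal-volume bases.

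**Lemma 1** *(a) For every design and integer $j\ge1$, there is a set $T_j$ of at most $p(j+1)$ rows such that $Q(u)\le j$ implies $\sum_{i\notin T_j}(x_i'u)^2\le p^2j$.*

*(b) For every sequence of designs, $\sup_u[c_0Q(u)-n\{L_n(\beta+u)-L_n(\beta)\}]=O_p(1)$.*

**Proof.** (a) Among the rows, choose a basis of their span with maximal volume, and remove it. By Cramer's rule, every remaining row is a combination of this basis with coefficients in $[-1,1]$. Do this $j+1$ times, or until no rows remain, and let $T_j$ be the removed rows.

Suppose that rows remain and $Q(u)\le j$. At most $j$ rows have $|x_i'u|>1$, so one of the bases contains none of them. Every $i\notin T_j$ therefore has $|x_i'u|\le p$, and hence $(x_i'u)^2\le p^2\min\{(x_i'u)^2,1\}$.

(b) Let $Z(u,s)=\sum\{\rho((\epsilon_i-x_i'u)/s)-\rho(\epsilon_i/s)\}$ for $1/2\le s\le2$. Then $EZ\ge2c_0Q(u)$. We claim that
$$E\sup_{Q(u)\le j,\ s}|Z-EZ|\le C\sqrt j.\tag{3}$$
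For the rows in $T_j$, use (T2). For the other rows, write $x_i'u=a_i'v$ with $\sum a_ia_i'=I$, so that $|v|\le p\sqrt j$. The increments of the $i$th summand are at most $C\{|a_i'(v-v')|+|a_i'v||s-s'|\}$, and (T1) applies with $A=C\sqrt j$. This proves (3).

By Markov's inequality, $Z\ge c_0Q$ throughout the shell $j/2<Q\le j$, except with probability $C/\sqrt j$. Sum these probabilities over dyadic $j>j_0$, apply (3) on $\{Q\le j_0\}$, and let $j_0\to\infty$. ∎

We record some consequences of (D1). For some $R$ and all large $n$, $n^{-1}\sum_{|x_i|\le R}x_ix_i'\succeq c_1I$. Hence $Q(u)\ge c_1n\min(|u|^2,R^{-2})$ and, uniformly in $b$,
$$L_n(b)\ge L_n(\beta)+c_2\min(|b-\beta|^2,1)-O_p(1/n).\tag{4}$$
For a correct model it follows that
$$Q(\Delta)=O_p(1),\qquad\Delta=O_p(n^{-1/2}),\qquad L_n(\hat\beta)=L_n(\beta)+O_p(1/n).\tag{5}$$
Apply the law of large numbers, and then Hoeffding's inequality for the resample, to the rows with $|x_i|\le R$. With probability tending to one,
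$$W\succeq c_3nI,\qquad P_*(W^*\succeq c_3mI)\ge1-Ce^{-c_4m}.\tag{6}$$

Let $\theta(G)=\sup_{v\ne0}G\{x'v=0\}$. If $|b_n|\to\infty$ and $b_n/|b_n|\to v$, then $|x'(b_n-\beta)|\to\infty$ uniformly on each open set $\{|x|<R,\ |x'v|>\eta\}$. Consequently, for any $R_n\to\infty$,
$$\inf_{|b|\ge R_n}L_n(b)\ge1-\theta(G)-o_p(1).\tag{7}$$

Finally, tightness of the design gives $L_n(b_n)\to\bar\rho$ in probability whenever $b_n\to\beta$ in probability. Thus (4), (5) and (M) yield two selection rules.

**(S1)** If $M^{\rm pe}(\alpha)\to\bar\rho$ in probability for some correct $\alpha$, then $P(\hat\alpha\supset\alpha_0)\to1$. This applies in particular if $K_\alpha d_\alpha=o_p(1)$.

**(S2)** For correct $\alpha$ and $\alpha'$, either criterion satisfies $m\{M(\alpha)-M(\alpha')\}=\Pi_n(\alpha)-\Pi_n(\alpha')+o_p(1)$.

**Proof of Theorem 1(a).** We reduce to a normalized design, pass to a limiting objective, and apply Sard's theorem. Random series limits of this kind are familiar from M-estimation with infinite variance (Davis, Knight and Liu, 1992).

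*Step 1: reduction.* Choose $j$ and then $R$ so that, for large $n$, the events $Q(\Delta)\le j$, $\hat\sigma\le2$ and $\max_{i\in T_j}|\epsilon_i|\le R-2c$ hold with probability as close to one as desired. On these events, the rows in $T'=\{i\in T_j:|x_i'\Delta|>R\}$ have maximal loss and contribute nothing to $H$ or $W$. Therefore $\hat\beta$ remains a global minimizer when they are deleted, with $\hat\sigma$ unchanged.

The matrix $\tilde\Gamma=\sum_{i\notin T'}x_ix_i'$ is invertible for large $n$ by (D1). It satisfies
$$W\preceq w(0)\tilde\Gamma,\qquad\Delta'\tilde\Gamma\Delta\le p^2j+p(j+1)R^2=:R_1^2 .$$
There are boundedly many possible sets $T'$, so by a union bound we may treat $T'$ as nonrandom. Put $a_{ni}=\tilde\Gamma^{-1/2}x_i$ and
$$\Phi_n(v)=\sum_{i\notin T'}\{\rho((\epsilon_i-a_{ni}'v)/\hat\sigma)-\rho(\epsilon_i/\hat\sigma)\}.$$
Let $\mathcal C_\eta$ be the set of $C^2$ functions having a global minimizer in $\{|v|\le R_1\}$ at which the Hessian has an eigenvalue at most $\eta$. The Hessian of $\Phi_n$ at $\tilde\Gamma^{1/2}\Delta$ is $\hat\sigma^{-2}\tilde\Gamma^{-1/2}H\tilde\Gamma^{-1/2}$. It therefore suffices to prove
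$$\lim_{\eta\downarrow0}\limsup_nP(\Phi_n\in\mathcal C_\eta)=0 .$$
The sets $\mathcal C_\eta$ are closed under locally uniform $C^2$ convergence and decrease to $\mathcal C_0$. By the portmanteau theorem, it is enough to extract from any subsequence a weak limit $\Phi$ with $P(\Phi\in\mathcal C_0)=0$.

*Step 2: the limit.* Replacing $\hat\sigma$ by 1 changes $\nabla\Phi_n(0)$ by $o_p(1)$, by (T1) and symmetry of the errors. It changes $\nabla^2\Phi_n$ uniformly by $O(|\hat\sigma-1|)$. We may therefore take $\hat\sigma=1$.

Order the rows by decreasing $|a_{ni}|$, so that $|a_{ni}|^2\le p/i$. Pass to a subsequence on which $a_{ni}\to a_i$ for every $i$, and put $\Lambda=I-\sum a_ia_i'\succeq0$. Choose $j_n\to\infty$ so slowly that $\sum_{i\le j_n}|a_{ni}-a_i|^2\to0$.

The rows $i>j_n$ are uniformly small, and their outer products sum to $\Lambda+o(1)$. Their gradient at zero is asymptotically $N(0,\nu\Lambda)$, and their Hessian tends locally uniformly to $\lambda\Lambda$ in probability. For the rows $i\le j_n$, the gradient at zero converges in $L^2$ and the Hessian converges locally uniformly. Hence $\Phi_n$ converges weakly to a $C^2$ function $\Phi$ with
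$$\nabla\Phi(v)=\lambda\Lambda v-Z-\sum_i\psi(\epsilon_i-a_i'v)a_i .\tag{8}$$
Here $Z\sim N(0,\nu\Lambda)$ is independent of the $\epsilon_i$ and has a density on the range $\mathcal U$ of $\Lambda$. The series converges locally uniformly almost surely.

*Step 3: structure at a minimizer.* Let $v$ be a global minimizer of $\Phi$, and put $r_i=\epsilon_i-a_i'v$. Note that $\rho''(r)=0$ exactly when $|r|=c/\sqrt5$ or $|r|\ge c$. Let $\mathcal V$ be the span of $\mathcal U$ and the $a_i$ with $\rho''(r_i)\ne0$. Let $J=\{i:|r_i|=c/\sqrt5,\ a_i\notin\mathcal V\}$.

The space $\mathcal V$ and the vectors $a_i$, $i\in J$, span $\mathbb R^p$. Otherwise some $t\ne0$ is orthogonal to all of them. Since $\Lambda+\sum a_ia_i'=I$, some rows have $a_i't\ne0$, and all these rows have maximal loss. Moving $v$ along $t$ until one of them has residual zero would strictly lower $\Phi$.

Suppose that $\mathcal V\ne\mathbb R^p$, and project the equation $\nabla\Phi(v)=0$ on $\mathcal V^\perp$. If $J$ is finite, this shows that the projections of the $a_i$, $i\in J$, are linearly dependent. Since they span $\mathcal V^\perp$, we have $|J|\ge\dim\mathcal V^\perp+1$ in all cases. Choose $J_0\subset J$ of exactly this size. If $\mathcal V=\mathbb R^p$, put $J_0=\emptyset$. In either case, choose a set $B$ of rows with $\rho''(r_i)\ne0$ that form a basis of $\mathcal V$ modulo $\mathcal U$.

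*Step 4: null sets.* Specify $B$, $J_0$, the signs of $r_i$ for $i\in J_0$, and the component of $\{\rho''\ne0\}$ containing $r_i$ for $i\in B$. There are countably many specifications. Fix one, which also fixes $\mathcal V$, and condition on the errors outside $B\cup J_0$.

By (8), the projection of $\nabla\Phi(v)=0$ on $\mathcal V$ expresses $Z+\sum_B\psi(r_i)a_i$ as a fixed $C^1$ function of $v$. This determines $Z$ and each $\psi(r_i)$, $i\in B$. Inverting $\psi$ on the specified components determines $\epsilon_B$. Also, $\epsilon_i=a_i'v\pm c/\sqrt5$ for $i\in J_0$. Thus
$$(Z,\epsilon_B,\epsilon_{J_0})=\Psi(v)$$
for a fixed $C^1$ map $\Psi$ on an open subset of $\mathbb R^p$. The left side has a density.

If $\mathcal V\ne\mathbb R^p$, the target has dimension $p+1$, so the image of $\Psi$ is a null set. If $\mathcal V=\mathbb R^p$, the target has dimension $p$ and the derivative of (8) with respect to $(Z,\epsilon_B)$ is invertible. Differentiating the identity that defines $\Psi$ shows that $\nabla^2\Phi(v)$ is singular only if $D\Psi(v)$ is singular. By Sard's theorem, the critical values of a $C^1$ map between spaces of equal dimension form a null set. Hence $P(\Phi\in\mathcal C_0)=0$. ∎

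**Proof of Theorem 1(b) and (c).** Since $E_*\sum N_i\min\{(x_i'\Delta)^2,1\}=(m/n)Q(\Delta)$, we have
$$\sum N_i(x_i'\Delta)^2=o_p(1).\tag{9}$$
Fix $0<\eta<c$. Put $\mathcal I=\{i:|\epsilon_i|\le c+\eta\}$ and $\Gamma^*=\sum_{\mathcal I}N_ix_ix_i'$. Let $\pi_i=x_i'(\Gamma^*)^+x_i$ for $i\in\mathcal I$, with the Moore–Penrose inverse, and $\pi_i=0$ otherwise. Then $\sum N_i\pi_i\le p$.

By (9), with probability tending to one, drawn rows outside $\mathcal I$ have weight zero, and drawn rows with $|\epsilon_i|\le c-\eta$ have weight at least $w(c-\eta/2)$. By (6), $\Gamma^*$ is invertible with probability tending to one.

Given $\mathcal I$ and the draws, the errors in $\mathcal I$ are independent and symmetric. Each exceeds $c-\eta$ in absolute value with a probability $q(\eta)$ that tends to zero with $\eta$. By Markov's inequality, the sum of $N_i\pi_i$ over those rows is at most $1/2$, except with probability $2pq(\eta)$. Therefore
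$$W^*\succeq\tfrac12w(c-\eta/2)\,\Gamma^*\quad\text{with probability at least }1-2pq(\eta)-o(1).\tag{10}$$

Next we bound $(\Gamma^*)^{-1/2}V^*$. By (9) and the Cauchy–Schwarz inequality, replacing $\psi(e_i)$ by $\psi(\epsilon_i/\hat\sigma)$ changes it by $o_p(1)$. A conditional application of (T1), over scales in $[1/2,2]$, then shows that it is $O_p\{1+(\sum N_i^2\pi_i)^{1/2}\}$.

Write the draws as $i_1,\dots,i_m$, so that $\sum N_i^2\pi_i=\sum_{j,l}1\{i_j=i_l\}\pi_{i_j}$. The terms with $j=l$ sum to at most $p$. For $j\ne l$, the leverage $\pi_{i_j}$ can only increase when draw $l$ is deleted. The increased values sum over $j\ne l$ to at most $p$ and do not depend on $i_l$. Hence $E_*\sum N_i^2\pi_i\le p+pm/n$.

Since $\eta$ is arbitrary, (10) now gives $V^{*\prime}(W^*)^{-1}V^*=O_p(1)$. Together with (6), this proves (b).

For (c), the matrix $W^{1/2}KW^{-1/2}$ is symmetric, so its norm is $O_p(1)$ by (a). Using (6),
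$$c_3n|Kd|^2\le(Kd)'W(Kd)\le O_p(1)\,d'Wd\le O_p(1)\,|d|^2\sum|x_i|^2 .\qquad∎$$

**Lemma 2** *Let $\phi$ be Lipschitz with compact support, let $\mu(s)=E\phi(\epsilon/s)$, and let $q_i$ be nonrandom with $\sum q_i^2\le1$. Then*
$$\sum q_i\{\phi(\epsilon_i/\hat\sigma)-\mu(\hat\sigma)\}=\sum q_i\{\phi(\epsilon_i)-\mu(1)\}+o_p(1).$$
*If $\phi$ is even and (D3) holds, $\epsilon_i/\hat\sigma$ may be replaced by the residual $e_i$ of a correct model.*

**Proof.** For the first claim, apply (T1) to $q_i\{\phi(\epsilon_i/s)-\phi(\epsilon_i)\}$ on $|s-1|\le\eta$, with $A=C\eta$, and let $\eta\downarrow0$.

For the second, Lemma 1(a) gives $\Delta'\Gamma\Delta\le p^2j+p(j+1)h_n\Delta'\Gamma\Delta$ on $\{Q(\Delta)\le j\}$. Hence $\Gamma^{1/2}\Delta=O_p(1)$. Put $a_i=\Gamma^{-1/2}x_i$. Apply (T1) to $q_i\{\phi((\epsilon_i-a_i'v)/s)-\phi(\epsilon_i)\}$ on $|v|\le R$, $|s-1|\le\eta$, with $A=C(R\sqrt{h_n}+\eta)$.

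It remains to control the means. The function $t\mapsto E\phi((\epsilon-t)/s)$ is even, and its derivative is continuous in $(t,s)$. It therefore equals $\mu(s)+o(|t|)$ uniformly in $s$. The resulting error is $o(1)\sum|q_i||a_i'v|=o(1)$. ∎

**Lemma 3** *Assume (D1) and (D2), and fix a correct model. For a $p\times p$ matrix $A$, put $\Pi(A)=m\{E_*L_n(\hat\beta+Ad)-L_n(\hat\beta)\}$. For fixed $R$ and any $R_n\to\infty$, the following hold in probability:*

*(a) $\sup_{\|A\|\le R}\big|\Pi(A)-\frac{\lambda\nu}{2\omega^2}\|\Sigma^{1/2}A\Sigma^{-1/2}\|^2\big|\to0$;*

*(b) $\inf_{\|A\|\ge R_n}\Pi(A)\to\infty$;*

*(c) $\inf_{\|A\|\ge R_n\sqrt m}E_*L_n(\hat\beta+Ad)\ge1-\theta(G)-o(1)$.*

**Proof.** Let $\sum^\circ$ denote summation over the rows that are not remote. By truncation, (5) and the law of large numbers,
$$n^{-1}{\textstyle\sum^\circ}\phi(e_i-x_i'u/\hat\sigma)x_ix_i'\to E\phi(\epsilon)\,\Sigma\qquad(\phi=\rho'',\ w,\ \psi^2),$$
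uniformly for $u$ in shrinking balls. Lemma 2, (5) and the Lipschitz property of $\psi$ give $n^{-1}\sum^\circ\psi(e_i)x_i=O_p(n^{-1/2})=o_p(m^{-1/2})$. Passing to subsequences, we may assume that these convergences, (6) and $\hat\sigma\to1$ hold almost surely, and argue conditionally on the data.

The remote rows contribute $o(1/m)$ to $L_n$. Taylor's formula therefore gives
$$m\{L_n(\hat\beta+t/\sqrt m)-L_n(\hat\beta)\}\to\tfrac\lambda2t'\Sigma t\tag{11}$$
locally uniformly, with the left side between 0 and $C(1+|t|^2)$.

Let $V^\circ$ be the part of $V^*$ from rows that are not remote. Lindeberg's theorem gives $V^\circ/\sqrt m\Rightarrow N(0,\nu\Sigma)$. The second moments also converge, so $|V^\circ|^2/m$ is uniformly integrable. The number $N^{\rm r}$ of remote draws satisfies $E_*N^{\rm r}\to0$. Hence $W^*/m\to\omega\Sigma$ in probability, and
$$\sqrt m\,d\Rightarrow N(0,\nu\omega^{-2}\Sigma^{-1}).\tag{12}$$

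By the Cauchy–Schwarz inequality,
$$(V^*-V^\circ)'(W^*)^{-1}(V^*-V^\circ)\le\sum_{\rm remote}N_iw(e_i)e_i^2\le CN^{\rm r}.$$
On $\{W^*\succeq c_3mI\}$ we thus have $m|d|^2\le C(|V^\circ|^2/m+N^{\rm r})$, which is uniformly integrable. The complementary event contributes at most $Cme^{-c_4m}$ to $\Pi(A)$. Part (a) now follows from (11) and (12).

For every $A$ there is a unit vector $v$ with $|Ad|\ge p^{-1/2}\|A\||v'd|$ for all $d$. By (12), $\limsup_n\sup_{|v|=1}P_*(\sqrt m|v'd|\le\eta)\to0$ as $\eta\downarrow0$. Part (b) follows from this, (4), (5) and the nonnegativity of the integrand in $\Pi(A)$. Part (c) follows in the same way from (7). ∎

**Proof of Theorem 2.** Let $\omega(s)=Ew(\epsilon/s)$ and $\lambda(s)=E\rho''(\epsilon/s)$. Define
$$U_w=W/\omega(\hat\sigma)-\Gamma,\qquad U_h=H/\lambda(\hat\sigma)-\Gamma,\qquad\bar K=\lambda(\hat\sigma)K/\omega(\hat\sigma).$$
Then
$$\bar K-I=(\Gamma+U_h)^{-1}(U_w-U_h)=(I+\Gamma^{-1}U_h)^{-1}\Gamma^{-1}(U_w-U_h).\tag{13}$$
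For $U=U_w$ or $U_h$, Lemma 2 applied entrywise gives
$$\|\Gamma^{-1/2}U\Gamma^{-1/2}\|=O_p(\sqrt{h_n}),\qquad\|\Gamma^{-1}U\|=O_p(\sqrt{D_n}).\tag{14}$$
By the first bound, the eigenvalues of $\bar K$ tend to 1, and so $\operatorname{tr}(\bar K-I)\to0$. Expanding the square in Lemma 3(a) gives (1). If $D_n\to0$, then (13) and (14) give $\bar K\to I$, and hence $\Pi_n\to\tau p/2$.

Conversely, suppose that $\Pi_n\to\tau p/2$. Lemma 3(b) gives $\|K\|=O_p(1)$, and then (1) gives $\bar K\to I$. By (13) and (14),
$$\|\Gamma^{-1}(U_w-U_h)\|=o_p(1+\sqrt{D_n}).$$
Put $\xi=w/\omega-\rho''/\lambda$. The variable $\xi(\epsilon)$ is bounded and centered. Its variance is positive because $w$ and $\rho''$ are not proportional. By Lemma 2, some entry of $\Gamma^{-1}(U_w-U_h)$ equals $\sum q_i\xi(\epsilon_i)+o_p(\sqrt{D_n})$, with nonrandom $q_i$ satisfying $\sum q_i^2\ge D_n/p^2$. By the Paley–Zygmund inequality, $|\sum q_i\xi(\epsilon_i)|\ge c_5\sqrt{D_n}$ with probability at least $c_6$. This is a contradiction unless $D_n\to0$. ∎

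**Lemma 4** *Let $F_0$ be a translate of a distribution whose density is as in (E), and put $\rho_*=\min_t\int\rho(y-t)\,dF_0(y)$. For each $\eta>0$ there is $\theta>0$ with the following property. If the empirical distribution of the $y_i$ converges in probability to a law within bounded Lipschitz distance $\theta$ of $F_0$, then the intercept-only model has*
$$\max\{L_n(\hat\beta_{\{1\}}),\,M^{\rm pe}(\{1\})\}\le\rho_*+\eta+o_p(1).$$

**Proof.** For this model, $L_n$ and $L_n''$ are uniformly within $C\theta+o_p(1)$ of $t\mapsto\int\rho(y-t)\,dF_0(y)$ and its second derivative. By the calculation for $g_s$, this function has a well-separated minimum with positive second derivative. For small $\theta$ we obtain the bound on $L_n(\hat\beta_{\{1\}})$, and $H\ge c_7n$ with probability tending to one.

Since $w\ge\rho''$, we also have $c_7n\le W\le w(0)n$, so $K$ is bounded. Moreover $E_*V^*=0$, $E_*V^{*2}\le Cm$ and $W^*/m-W/n\to0$. Thus $Kd=o_p(1)$, and the claim follows because $L_n$ is Lipschitz in the intercept. ∎

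**Proof of Proposition 1.** Conditions (D1) and (D2) are immediate.

Consider first the full model. Write $\Gamma=\Gamma^\circ+\Gamma^{\rm r}$, where $\Gamma^{\rm r}$ comes from the remote rows and $\Gamma^\circ/n\to\Sigma$. The vectors $t_\pm=(0,1,0,\pm1)'/(2k_\pm\ell)$ satisfy $\Gamma^{\rm r}t_\pm=x_\pm$. Hence
$$\Gamma^{-1}x_\pm=t_\pm-\Gamma^{-1}\Gamma^\circ t_\pm=O(1/(k\ell)).$$
The remote rows therefore contribute $O(1/k)$ to $D_n$. The other rows have $\max|x_i|^2=o(n)$, and contribute at most $Cn^{-2}\sum^\circ|x_i|^4=o(1)$. Thus $D_n\to0$. Since $h_n\le\sqrt{D_n}$, (D3) holds, also after a covariate is removed. By Theorem 2, the penalty of the full model tends to $2\tau$.

Now consider $\alpha_0=\{1,2,3\}$, and put $S=\operatorname{diag}(\sqrt n,\ell\sqrt k,\sqrt n)$. Then $S^{-1}x_\pm=(n^{-1/2},k^{-1/2},\pm k^{-1/2})'$. By (14),
$$S^{-1}(\Gamma+U_h)S^{-1}\to\Gamma_\infty=\begin{pmatrix}\Sigma_{11}&0&\Sigma_{13}\\0&1&0\\\Sigma_{31}&0&\Sigma_{33}+1\end{pmatrix}$$
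in probability, and this matrix is positive definite.

Apply Lemma 2 to the second column of $\sqrt k\,S^{-1}(U_w-U_h)S^{-1}$. Row $i$ has coefficient vector $(x_{i2}/\ell)S^{-1}x_i$. The rows that are not remote are negligible, since they have $\max|x_{i2}|/\ell\to0$. The column therefore equals $(o_p(1),\,O_p(1),\,Y_n+o_p(1))'$, where
$$Y_n=k^{-1/2}\sum_{\rm remote}\pm\,\xi(\epsilon_i)\ \Rightarrow\ N(0,E\xi^2(\epsilon)),$$
and the sign is that of the cluster. Since $(\Gamma_\infty^{-1})_{32}=0$, equation (13) gives
$$\bar K_{32}=\frac{\ell}{\sqrt n}\big\{(\Gamma_\infty^{-1})_{33}Y_n+o_p(1)\big\}.\tag{15}$$

Hence $\|K_{\alpha_0}\|\to\infty$ in probability, and Lemma 3(b) gives $\Pi_n(\alpha_0)\to\infty$. By (S2) the full model beats $\alpha_0$, and by (S1) no incorrect model is selected. This proves (a).

In (b), equation (15) gives $\|K_{\alpha_0}\|/\sqrt m\to\infty$. Also $\theta(G)\le\theta_0$. By Lemma 3(c),
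$$M^{\rm pe}(\alpha_0)\ge1-\theta_0-o_p(1),\qquad M^{\rm ppe}(\alpha_0)\ge1+\bar\rho-\theta_0-o_p(1).$$
Apply Lemma 4 with $F_0$ the law of $y$ under $G_0$. Its density is symmetric and strictly unimodal, being a convolution of two such densities, and $\rho_*=\rho_1$. Since $\rho_1<1$ and $2\rho_1<1+\bar\rho$, the intercept-only model beats $\alpha_0$ under both criteria when $\theta_0$ is small. There is no other correct model. ∎

**Proof of Theorem 3.** If $\kappa\ge2$, then almost surely (D1) and (D2) hold with no remote rows. For every model, $D_n\le Cn^{-2}\max|x_i|^2\sum|x_i|^2\to0$, which also gives (D3). Theorem 2, (S1) and (S2) prove consistency.

If $\kappa<2$, the Marcinkiewicz–Zygmund law gives $\sum|x_i|^2=o(n^{2/\kappa})$ almost surely. When $\liminf m/n^{2/\kappa-1}>0$, Theorem 1(c) then gives $K_{\alpha_0}d_{\alpha_0}=o_p(1)$, and (S1) applies. This proves the positive statements.

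For the negative statements, fix $\beta$ as in Section 5.1 with $2\rho_1<1+\bar\rho$, and take $\theta_0<1$ from Proposition 1. For (a), put $\ell=k\sqrt n$. For (b), put $\ell=k\sqrt{nm}$, discard the fourth covariate, and restrict $n$ to a subsequence on which $m/n^{2/\kappa-1}\to0$, that is, $(nm)^{\kappa/2}/n\to0$. In both cases $k\to\infty$ can be chosen so slowly that $k=o(n/m)$ and $k\ell^\kappa/n\to0$.

For a fixed $G$ with finite second moments and within distance $\theta_0$ of $G_0$, let
$$G^{(n)}=(1-k/n)\,G+\frac{k}{2n}(\delta_{x_+}+\delta_{x_-}).$$
In a sample of size $n$ from $G^{(n)}$, the two cluster sizes divided by $k$ tend to $1/2$ in probability. The empirical distribution and second moments of the other rows converge in probability to those of $G$. Every subsequence thus has a further subsequence along which the assumptions of Proposition 1 hold almost surely. So the probability of the stated failure under $G^{(n)}$ tends to one.

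Starting from $G_0$ and $n_0=1$, define $G_j=G_{j-1}^{(n_j)}$. Choose $n_j>n_{j-1}$ so large that the failure probability under $G_j$ at sample size $n_j$ is at least $1-1/j$, and that, at $n=n_j$,
$$k/n\le\theta_02^{-j}/n_{j-1},\qquad(k/n)\,|x_\pm|^\kappa\le2^{-j}.$$
Each $G_j$ has finite second moments and is within $\theta_0$ of $G_0$, so the recursion can continue.

The $G_j$ converge in total variation to a nondegenerate $G$ with $\int|x|^\kappa dG\le\int|x|^\kappa dG_0+1$. The laws of samples of size $n_j$ from $G$ and from $G_j$ are within total variation distance $2^{-j}$. Hence the failure probability under $G$ tends to one along $(n_j)$. ∎

**Proof of Theorem 4.** For a correct model, the scalar converges in probability to $\omega/\lambda$, by (5) and tightness of the design. Theorem 1(b) and (S1) give the first claim in (a). Under (D2), Lemma 3(a) shows that the penalty converges to a fixed positive multiple of $p_\alpha$, and (S2) gives the second claim. Part (b) follows from (4) and (5). ∎

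**Proof of Proposition 2.** Put $a_n=n^{1/\gamma}$. We shall show that
$$K_{11}=O_p(1),\qquad1/K_{12}=O_p(n/a_n),\qquad1/d_2=O_p(a_m).\tag{16}$$
Since $d_1=o_p(1)$ and $a_n/(na_m)=(n^{1-\gamma}/m)^{1/\gamma}\to\infty$, it follows that $|(Kd)_1|\to\infty$ in probability. Then (7), with $\theta(G)=0$, gives $M^{\rm pe}(\alpha_0)\to1$ and $M^{\rm ppe}(\alpha_0)\to1+\bar\rho$. For small $|\beta_2|$, Lemma 4 applies with $F_0$ the law of $\beta_1+\epsilon$. As $\rho_*=\bar\rho<1$, the intercept-only model wins.

*The matrix $K$.* Order the rows by decreasing $u_i$. By the exponential representation of uniform order statistics, $(u_i/a_n)$ converges weakly, as a summable sequence, to $P_i=(E_1+\dots+E_i)^{-1/\gamma}$, where the $E_i$ are i.i.d. standard exponential. Since all $P_i$ are positive, (5) implies that $a_n\Delta_2$ is tight. Take a joint subsequential limit with $a_n\Delta_2\Rightarrow v$, and put
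$$r_i=\epsilon_i-P_iv,\qquad H_j=\sum_i\rho''(r_i)P_i^j,\qquad W_j=\sum_iw(r_i)P_i^j\qquad(j=1,2).$$
The estimating equation gives $F(v):=\sum\psi(r_i)P_i=0$. Almost surely $W_2>0$, and so Theorem 1(a) gives $H_2=-F'(v)>0$. Also $H_{11}/n\to\lambda$. Inverting $H$ shows that $K_{11}=O_p(1)$ and
$$(n/a_n)K_{12}\Rightarrow\Theta/(\lambda H_2),\qquad\Theta=H_2W_1-H_1W_2 .$$

We must show that $\Theta\ne0$ almost surely. Condition on $(P_i)$ and fix a compact interval with rational endpoints. It suffices to consider error sequences for which $F'<0$ on this interval and $F$ has a root $v$ in its interior. On this set, $\partial v/\partial\epsilon_j=\rho''(r_j)P_j/H_2$, and $\Theta$ evaluated at the root is locally Lipschitz in each $\epsilon_j$. A Lipschitz function has derivative zero almost everywhere on its zero set. By Fubini's theorem, all the derivatives $\partial\Theta/\partial\epsilon_j$ vanish almost everywhere on $\{\Theta=0\}$.

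Let $\Theta'_+$ be the right derivative of $\Theta$ in $v$, which exists by dominated convergence. When $|r_j|<c/\sqrt5$, the root increases with $\epsilon_j$, and we obtain
$$0=P_j^{-1}\frac{\partial\Theta}{\partial\epsilon_j}=H_2w'(r_j)-W_2\rho'''(r_j)+\frac{\Theta'_+}{H_2}\rho''(r_j)+O(P_j).$$
Almost surely $P_j\to0$ and every real number is a limit point of $(r_j)$. Hence $H_2w'-W_2\rho'''+(\Theta'_+/H_2)\rho''$ vanishes on $(-c/\sqrt5,c/\sqrt5)$. Its odd part gives $H_2w'=W_2\rho'''$. This is impossible, because $w'(ct)$ is a nonzero multiple of $t^3-t$ and $\rho'''(ct)$ is a multiple of $5t^3-3t$. Thus $P(\Theta=0)=0$.

*The step $d$.* Unconditionally, each draw has the Pareto law. Truncation at a large multiple of $a_m$ and Markov's inequality give $\sum N_iu_i=O_p(a_m)$. Therefore $W^*_{22}=O_p(a_m^2)$ and $W^*_{21}d_1=o_p(a_m)$. By (9), the second equation of $W^*d=\hat\sigma V^*$ becomes
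$$W^*_{22}d_2=\sum N_i\psi(\epsilon_i)u_i+o_p(a_m).$$
With probability tending to one, at least $m/2$ distinct rows are drawn. For fixed $j$, the $j$ largest of their covariates exceed $\eta a_m$ with limiting probability close to one when $\eta$ is small. Except with probability $P(|\epsilon|\ge c)^j$, one of these rows has $|\epsilon_i|<c$. Condition on the design, the draws, the first such row and all other errors. Then $\psi(\epsilon_i)$ has a fixed continuous law, and its coefficient is at least $\eta a_m$.

It follows that $a_m/\sum N_i\psi(\epsilon_i)u_i=O_p(1)$. Hence $1/d_2=O_p(a_m)$, which completes (16). ∎
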